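# An Exponential Barrier for Non-convex Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph with $N$ vertices and receptive fields of size at most $\Delta$ supplies $N$ overlapping training examples. Their average estimates the loss or gradient of any fixed hypothesis as accurately as $N/\Delta$ independent examples would. We show that, for training a non-convex model, they can be worth exponentially less. Consider smooth Lipschitz losses in arbitrary dimension, with data satisfying Dobrushin's condition. When $\Delta\ge5\sqrt N$, the minimax squared norm of the population gradient after training on $m\le\sqrt{N/\Delta}$ graphs is
$$\Theta\Big(\frac1{m\log(2N/\Delta)}\Big).$$
Early-stopped stochastic gradient descent attains this rate. The lower bound applies to every algorithm, with no restriction on computation or data reuse. The scale $\sqrt N$ is a threshold, since the rate is polynomial in $N$ whenever $\Delta\le N^{1/2-\gamma}$ with $\gamma>0$. For independent vertices, we also bound the rate of every individual graph from both sides by the fraction of pairs of receptive fields that meet.

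## 1 Introduction

Graph representation learning (GRL) predicts the label of a vertex from the features in its receptive field. The training set is often a single large network, so a basic question is when one network is enough. London et al. [17] showed that a single structured example can suffice. He and Bruna [13] took up the question for GRL and argued that the answer depends on the sparsity of the receptive field.

For stochastic gradient descent (SGD) on a non-convex loss, the guarantee in [13] requires receptive fields of size $O(1)$. It depends on the largest field and can grow exponentially with training time. The authors list these dependences as limitations, and they ask how graph size helps when several graphs are available. An upper bound cannot tell us which of these restrictions come from the analysis and which belong to the problem.

There are two natural guesses for the effective sample size. Keeping only disjoint receptive fields leaves about $N/\Delta^2$ examples, a count that becomes trivial at $\Delta=\sqrt N$. Concentration inequalities that use the overlap pattern give $N/\Delta$, which stays large until $\Delta$ is comparable with $N$. We show that the first quantity decides whether dimension-free non-convex learning has a polynomial worst-case rate. Past the threshold, the second enters only through its logarithm.

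We measure success by the squared gradient norm of the population risk. A constant algorithm already has a small generalization gap, and global minimization is too much to ask of a general non-convex problem. Stationarity is the standard criterion between the two, and SGD achieves it at a dimension-free polynomial rate on independent data [11].

The contributions are as follows.

1. **The minimax rate above the threshold.** For $\Delta\ge5\sqrt N$, reaching gradient norm $\varepsilon$ from one graph requires $N/\Delta=\exp(\Theta(\varepsilon^{-2}))$. More generally, each training graph is worth $\Theta(\log(2N/\Delta))$ steps of exact gradient descent (Theorem 2).
2. **A criterion for every graph.** Let $\kappa$ be the fraction of pairs of receptive fields that meet. For independent vertices, the single-graph rate lies between constant multiples of $\kappa^2/\log(2N)$ and $\kappa^{1/3}$ (Theorem 1).
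3. **A separation in risk.** If all receptive fields meet, there are problems on which every algorithm trained on one graph has constant excess risk. On the same problems, SGD does ten times better with $O(\log^2N)$ independent examples (Theorem 7).

## 2 Related Work

Bounds based on dependency graphs follow Janson [14] and are surveyed in [21]. In our setting they yield the sample size $N/\Delta^2$. Finner's inequality [9] and the theory of networked examples of Wang, Guo and Ramon [20] improve this to $N/\Delta$ for a fixed hypothesis and for classes of controlled capacity. Pairwise intersecting examples are a principal illustration of that improvement in [20]. They are also the examples on which our lower bound is strongest.

Learning under Dobrushin's condition is studied in [5, 22]. Keriven and Viegas [15] treat a single latent-position graph through covering numbers. Stability gives dimension-free guarantees [3, 12, 13], including guarantees for population gradients [16], and its optimal form for independent data is now known [18]. We know of no earlier result showing that overlap alone turns a polynomial sample complexity for smooth learning into an exponential one.

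The stationarity lower bounds of Carmon et al. [4] and Arjevani et al. [2] limit the number of local oracle queries. Our learner sees each training loss in full. From those papers we borrow the use of a chain of variables, a squashing map and a random rotation. Hiding directions from a sample in exponentially large dimension goes back to Shalev-Shwartz et al. [19]; see also Feldman [8]. Their constructions defeat empirical risk minimization on problems that SGD still learns.

For the upper bound we compare SGD with population gradient descent, as Amir, Livni and Srebro [1] do for gradient descent in the convex case. The use of angles between local projections in Lemma 3 is adapted from Fannes, Nachtergaele and Werner [7].

## 3 Preliminaries

### 3.1 Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$. As in [13], the receptive fields satisfy $i\in\Xi(i)$ and $i\in\Xi(j)\Leftrightarrow j\in\Xi(i)$. We write $\Delta\le N$ for an upper bound on their sizes. By symmetry, each vertex lies in at most $\Delta$ fields.

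The vertices carry random variables $Z=(Z_1,\dots,Z_N)\sim\mathbb D$, with values in standard Borel spaces. The example at vertex $i$ is a measurable function
$$S_i=s_i(Z_{\Xi(i)}).$$
Typically $Z_i$ contains a feature and some noise, and $S_i$ consists of the features in $\Xi(i)$ and a label generated from them. We call the special case $S_i=(i,Z_{\Xi(i)})$ the *observed model*. It is the form of the data in [13].

An algorithm knows $\Xi$ and the loss, but not $\mathbb D$ or the maps $s_i$. It receives all the examples from $m$ independent draws of $Z$ and returns $\widehat w\in\mathbb R^d$. It may be randomized.

### 3.2 Notations in Learning Theory

Vector norms are Euclidean, and $c,C>0$ denote universal constants. A loss $f(w,S)$ is *admissible* if, for all $S,w,w'$,
$$f(w,S)\ge0,\qquad f(0,S)\le1,\qquad \|\nabla f(w,S)\|\le1,\qquad \|\nabla f(w,S)-\nabla f(w',S)\|\le\|w-w'\|.$$
The empirical risk of one graph and the population risk are
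$$\widehat R(w)=\frac1N\sum_{i\in\mathcal V}f(w,S_i),\qquad R(w)=\mathbb E\widehat R(w).$$

### 3.3 Weak Dependency

**Definition 1 (Dobrushin's condition).** Let $\gamma_u(\cdot\mid z)$ be a version of the conditional law of $Z_u$ given the other coordinates. Put $I_{uu}=0$. For $v\ne u$, let $I_{uv}$ be the supremum of $\mathrm{TV}(\gamma_u(\cdot\mid z),\gamma_u(\cdot\mid z'))$ over $z,z'$ that differ only at $v$. The law $\mathbb D$ satisfies Dobrushin's condition with coefficient $\alpha<1$ if $\sum_vI_{uv}\le\alpha$ for every $u$.

Independent vertices have $\alpha=0$. The minimax rate is
$$\mathfrak M_\alpha(\Xi,m)=\sup_{d,f}\ \inf_{\text{algorithms}}\ \sup_{\mathbb D,(s_i)}\ \mathbb E\|\nabla R(\widehat w)\|^2,$$
where $f$ is admissible and $\mathbb D$ has coefficient $\alpha$.

### 3.4 Discussion

Our upper bounds allow any $\alpha<1$. Our lower bounds use independent vertices, so the difficulty they exhibit comes entirely from overlapping receptive fields. For comparison, $T$ steps of gradient descent with exact access to $\nabla R$ give squared gradient norm $O(1/T)$.

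## 4 Overlap of Receptive Fields

**Definition 2 (Overlap density).** Vertices $i,j$ *overlap* if $\Xi(i)\cap\Xi(j)\ne\emptyset$. The overlap density $\kappa$ is the fraction of ordered pairs $(i,j)\in\mathcal V^2$ that overlap.

For $r$-hop receptive fields, $\kappa$ is the fraction of pairs at distance at most $2r$. In general,
$$\kappa\le N^{-2}\sum_v|\Xi(v)|^2\le\Delta^2/N.$$

**Theorem 1 (Single Graph).** *For every system of receptive fields,*
$$\frac{c\,\kappa^2}{\log(2N)}\le\mathfrak M_0(\Xi,1)\le3\kappa^{1/3}.$$
*The lower bound also holds in the observed model. For $0<\alpha<1$, the lower bound is unchanged, and the upper bound holds with $\Delta^2/((1-\alpha)N)$ in place of $\kappa$.*

**Remark 1.** With independent vertices, a sequence of graphs has rate $N^{-\Omega(1)}$ if and only if $\kappa=N^{-\Omega(1)}$. This criterion covers long-tailed degree sequences. It also gives a limit on depth: the worst-case rate is at best logarithmic once $2r$ reaches the median distance between vertices.

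**Theorem 2 ($m$ Graphs).** *Let $5\sqrt N\le\Delta\le N$ and $1\le m\le\sqrt{N/\Delta}$. Then*
$$\frac{c}{m\log(2N/\Delta)}\le\max_\Xi\mathfrak M_\alpha(\Xi,m)\le\frac{C}{(1-\alpha)^2\,m\log(2N/\Delta)},$$
*where the maximum is over systems with fields of size at most $\Delta$. Moreover, every system with $\kappa=1$ satisfies*
$$\mathfrak M_\alpha(\Xi,m)\ge\frac{c}{m\log(2mN)}\qquad\text{for all }m\ge1.$$

**Remark 2.** The transition occurs on ordinary graphs. Take one-hop fields in an Erdős–Rényi graph of mean degree $N^a$, with $0<a<1$. With high probability $\Delta=O(N^a)$, and for $a>1/2$ every two vertices have a common neighbor. For fixed $a$ and $\alpha$, it follows that
$$\mathfrak M_\alpha(\Xi,1)=\begin{cases}O(N^{-(1-2a)/3}),&a<1/2,\\ \Theta(1/\log N),&a>1/2.\end{cases}$$
The logarithmic rate also holds for a square array in which each entry sees its row and its column. There $\Delta=2\sqrt N-1$.

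## 5 Rate Estimation

Theorems 1 and 2 follow from the estimates in this section. All proofs are in the appendix.

### 5.1 Stochastic Gradient Descent

We start SGD at $w_0=0$ and update
$$w_{t+1}=w_t-\eta\nabla f(w_t,S_{i_t}),$$
where the vertices $i_t$ are independent and uniform. After $T$ steps, the output is uniform among $w_0,\dots,w_{T-1}$.

The first lemma shows that the sample size $N/\Delta$ for a fixed hypothesis survives weak dependence.

**Lemma 3 (Variance of local sums).** *Suppose $\mathbb D$ has coefficient $\alpha$, and each $g_i$ is a square-integrable function of $Z_{\Xi(i)}$. Then*
$$\operatorname{Var}\Big(\sum_ig_i\Big)\le\frac{\Delta}{(1-\alpha)^2}\sum_i\operatorname{Var}(g_i).$$

**Theorem 4 (Early stopping).** *Run $N$ steps of SGD on each of the $m$ graphs in turn, with $\eta=\tau/N$ for some $\tau>0$. Then*
$$\mathbb E\|\nabla R(\widehat w)\|^2\le\frac2{m\tau}+\frac{17\,e^{4\tau}\Delta}{(1-\alpha)^2N}.$$

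**Remark 3.** For convex losses and $\eta\le1$, the same proof replaces $e^{4\tau}$ by $O((1+\tau)^2)$. One graph then gives the rate $O((\Delta/N)^{1/3})$ for fixed $\alpha$. Theorem 2 shows that no polynomial can replace $e^{4\tau}$ without convexity, whatever the algorithm.

**Theorem 5 (Sparse overlap).** *Let $\bar\kappa=\kappa$ if $\alpha=0$, and $\bar\kappa=\Delta^2/((1-\alpha)N)$ otherwise. On one graph, SGD with $T=\lceil\bar\kappa^{-2/3}\rceil$ and $\eta=T^{-1/2}$ satisfies $\mathbb E\|\nabla R(\widehat w)\|^2\le3\bar\kappa^{1/3}$.*

### 5.2 Arbitrary Algorithms

**Theorem 6 (Lower bound).** *Let $\mathcal U\subseteq\mathcal V$ be nonempty, with $n$ distinct receptive fields among its vertices, and let $p>0$. Suppose that for all $i_1,\dots,i_m\in\mathcal U$, at least $pN$ vertices of $\mathcal U$ overlap every one of $i_1,\dots,i_m$. Then*
$$\mathfrak M_0(\Xi,m)\ge\frac{c\,p^2}{m\log(2mn)}.$$
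*For $m=1$ this also holds in the observed model.*

The proof has two parts. First we hide a unit vector $u$. Each example supplies a noisy copy of $u$ and a penalty on some directions orthogonal to $u$. The population penalizes all such directions. However, an example penalizes a direction only when shared vertices certify that it is built from other draws of the graph. As a result, the whole training set is invariant under a reflection that moves $u$ slightly.

Second, we amplify this ambiguity. We build a smooth risk whose approximate stationary points all lie near
$$(u^{\otimes2},u^{\otimes4},\dots,u^{\otimes2^T}).$$
The population penalty corrects errors at every level, but the training set cannot resolve the reflection. After $T=O(m\log(2mn))$ squarings, the two indistinguishable answers are far apart. Making the loss admissible costs only a factor $T$ in the squared gradient norm.

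The same construction separates risks.

**Theorem 7 (Excess risk).** *There is a universal $c_0>0$ with the following property. For every system with $\kappa=1$ and every $m\ge1$, there are an admissible loss and a family of instances with independent vertices such that:*

1. *every algorithm trained on $m$ graphs has $\mathbb ER(\widehat w)-\inf R\ge10c_0$ on some instance;*
2. *on every instance, SGD with $O(m^2\log^2(2mN))$ independent examples achieves $R(\widehat w)-\inf R\le c_0$ with probability at least $0.9$.*

*Here an independent example is taken at a uniform vertex of a fresh graph.*

## 6 Discussion

### 6.1 Limitations

1. The hard loss is built for the proof, and its dimension is exponential in a polynomial of $N$ for fixed $m$. The results exclude guarantees based only on admissibility. They do not say that a particular architecture fails on a particular dataset.
2. The powers of $\kappa$ in Theorem 1 do not match. We locate the polynomial regime but do not determine its exponent.
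3. For $m\ge2$, the lower bound uses labels that depend on the receptive field. It is not claimed in the observed model, where independent vertices can be recombined across graphs.

### 6.2 Open Problems and Future Work

1. Does the logarithmic rate persist in dimension polynomial in $N$?
2. What is the minimax rate when $m$ is much larger than $\sqrt{N/\Delta}$?
3. Which restrictions on aggregation restore a dimension-free polynomial rate above the threshold?

## 7 Conclusion

Dimension-free non-convex learning from one graph does require sparse receptive fields, and the critical size is $\sqrt N$. Polynomially below this size, SGD has a polynomial rate. Above it, a graph is worth only logarithmically many exact gradient steps in the worst case, and early stopping is minimax optimal.

## 8 Appendix

### 8.1 Results from the Literature

We use three standard facts.

**Fact A (Dobrushin comparison; [10, Theorem 8.20]).** Let $\mathbb D$ satisfy Definition 1 and put $\Gamma=\sum_{k\ge0}I^k$. Suppose another law $\mathbb D'$ has conditional law $\gamma_v$ at every $v\notin B$. Then the marginals of $\mathbb D$ and $\mathbb D'$ on a set $A$ have total variation distance at most $\sum_{u\in A,v\in B}\Gamma_{uv}$. In particular, $B=\emptyset$ forces $\mathbb D'=\mathbb D$.

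**Fact B (Invariance of the Friedrichs angle under complements; [6]).** Let $P,Q$ be orthogonal projections on a Hilbert space with $\|PQ\|\le\theta<1$. Let $P_0$ project onto $\ker P\cap\ker Q$. Then $\|(\mathrm{Id}-P)(\mathrm{Id}-Q)-P_0\|\le\theta$.

**Fact C (Huber penalty).** Let $h(r)=r^2/2$ for $0\le r\le1$ and $h(r)=r-1/2$ for $r\ge1$. For a nonempty closed convex set $\mathcal C$, the function $h(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal C)$. It is therefore convex and $1$-Lipschitz, with a $1$-Lipschitz gradient. Also, $h(r)/r^2$ is nonincreasing.

### 8.2 Proof of Lemma 3

We work in $L^2(\mathbb D)$. Let $E_v$ be conditional expectation given all coordinates except $v$, and let $D_v=\mathrm{Id}-E_v$. Define the symmetric matrix $\Theta_{uv}=\sqrt{I_{uv}I_{vu}}$. Cauchy–Schwarz over closed walks gives $\operatorname{tr}\Theta^{2k}\le\operatorname{tr}I^{2k}\le N\alpha^{2k}$ for every $k$. Hence $\|\Theta\|\le\alpha$.

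We first show that, for $u\ne v$,
$$\langle D_ug,D_vg\rangle\ge-\Theta_{uv}\|D_ug\|\,\|D_vg\|.\tag{1}$$
Subtracting from $g$ its conditional mean given $Z_{\mathcal V\setminus\{u,v\}}$ changes neither side. We may therefore work in the subspace where this conditional mean vanishes, which is invariant under $E_u$ and $E_v$.

If a bounded function does not depend on $z_u$, then applying $E_uE_v$ multiplies its oscillation in $z_v$ by at most $I_{uv}I_{vu}$. So every bounded $\phi$ in the subspace satisfies
$$\|(E_uE_vE_u)^k\phi\|_\infty\le2\|\phi\|_\infty\Theta_{uv}^{2k}.$$
The spectral theorem and density give $\|E_uE_v\|\le\Theta_{uv}$ on the subspace. By Fact B,
$$\langle D_ug,D_vg\rangle\ge\langle D_ug,P_0D_vg\rangle-\Theta_{uv}\|D_ug\|\,\|D_vg\|.$$
The first term on the right equals $\|P_0g\|^2$, which proves (1).

Let $\mathcal L=\sum_vD_v$. Its kernel consists of the constants. Otherwise, conditioning on a nontrivial superlevel set of a function in the kernel would give a second law with the same conditional laws, contradicting Fact A. Thus $e^{-t\mathcal L}g\to\mathbb Eg$, and
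$$\operatorname{Var}(g)=2\sum_vb_v(g)^2,\qquad\text{where}\quad b_v(g)^2=\int_0^\infty\|D_ve^{-t\mathcal L}g\|^2\,dt.$$

Suppose $g$ depends only on $Z_A$, and let $v\notin A$. Then $\|D_ve^{-t\mathcal L}g\|^2$ vanishes at $t=0$ and as $t\to\infty$. Integrating its derivative, and using (1) and Cauchy–Schwarz, gives
$$0=\int_0^\infty\sum_u\langle D_ve^{-t\mathcal L}g,D_ue^{-t\mathcal L}g\rangle\,dt\ge b_v^2-b_v\sum_u\Theta_{vu}b_u.$$
Hence $b\le\Theta b+\mathbf 1_Ab$ entrywise, and so $b\le(\mathrm{Id}-\Theta)^{-1}(\mathbf 1_Ab)$.

Each $b_v$ is a seminorm, and each vertex lies in at most $\Delta$ fields. Therefore
$$\operatorname{Var}\Big(\sum_ig_i\Big)\le\frac2{(1-\alpha)^2}\Big\|\sum_i\mathbf 1_{\Xi(i)}b(g_i)\Big\|^2\le\frac{2\Delta}{(1-\alpha)^2}\sum_i\|b(g_i)\|^2.$$
This is the claimed bound. ∎

### 8.3 Proof of Theorem 4

Put $\sigma^2=\Delta/((1-\alpha)^2N)\ge1/N$. Applied to each coordinate of the gradient, Lemma 3 gives
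$$\mathbb E\|\nabla\widehat R(w)-\nabla R(w)\|^2\le\sigma^2\qquad\text{for every fixed }w.\tag{2}$$

Consider the $N$ steps taken on one graph, and number the iterates $w_0,\dots,w_N$. Condition on $w_0$, which is independent of that graph. Let $\bar w_0=w_0$ and $\bar w_{t+1}=\bar w_t-\eta\nabla R(\bar w_t)$. These points are deterministic, so (2) applies to them. Set $a_t^2=\mathbb E\|w_t-\bar w_t\|^2$.

The map $w\mapsto w-\eta\nabla\widehat R(w)$ is $(1+\eta)$-Lipschitz. Given the graph and the past, the noise $\nabla f(w_t,S_{i_t})-\nabla\widehat R(w_t)$ has mean zero and second moment at most one. Thus
$$a_{t+1}^2\le\big((1+\eta)a_t+\eta\sigma\big)^2+\eta^2.$$
Induction gives $a_t\le(1+\eta)^t\eta(t\sigma+\sqrt t)\le2\sigma\tau e^\tau$ for $t\le N$. Since $\nabla\widehat R-\nabla R$ is $2$-Lipschitz,
$$\mathbb E\|\nabla\widehat R(w_t)-\nabla R(w_t)\|^2\le\sigma^2(1+4\tau e^\tau)^2.$$

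Smoothness and the inequality $2\langle x,y\rangle\ge\|x\|^2-\|x-y\|^2$ now give
$$\mathbb ER(w_{t+1})\le\mathbb ER(w_t)-\frac\eta2\mathbb E\|\nabla R(w_t)\|^2+\frac\eta2\sigma^2(1+4\tau e^\tau)^2+\frac{\eta^2}2.$$
Remove the conditioning and sum over all $mN$ steps. Since $R(0)\le1$, $R\ge0$ and $\eta\le\tau\sigma^2$,
$$\mathbb E\|\nabla R(\widehat w)\|^2\le\frac2{m\tau}+\sigma^2\big[(1+4\tau e^\tau)^2+\tau\big]\le\frac2{m\tau}+17\sigma^2e^{4\tau}.$$

For convex losses and $\eta\le1$, the gradient map is $1$-Lipschitz. This removes the factor $e^\tau$ and justifies Remark 3. ∎

### 8.4 Proof of Theorem 5

Let
$$\pi(i,j)=\min\Big\{1,\sum_{u\in\Xi(i),\,v\in\Xi(j)}\Gamma_{uv}\Big\}.$$
If $\alpha=0$, then $\Gamma=\mathrm{Id}$ and the mean of $\pi$ over $\mathcal V^2$ is $\kappa$. In general, the mean is at most $(\Delta/N)^2\sum_{u,v}\Gamma_{uv}\le\Delta^2/((1-\alpha)N)$. In both cases it is at most $\bar\kappa$.

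Fix $i_0,\dots,i_t$. The iterate $w_t$ is a function of $Z_B$, where $B=\bigcup_{s<t}\Xi(i_s)$. By Fact A, conditioning on $Z_B$ changes the law of $S_{i_t}$ by at most $\sum_{s<t}\pi(i_t,i_s)$ in total variation. All gradients have norm at most one, so averaging over the indices gives
$$\mathbb E\langle\nabla R(w_t),\nabla f(w_t,S_{i_t})\rangle\ge\mathbb E\|\nabla R(w_t)\|^2-2t\bar\kappa.$$
Summing the smoothness inequality over $t<T$ yields
$$\mathbb E\|\nabla R(\widehat w)\|^2\le\frac1{\eta T}+\frac\eta2+(T-1)\bar\kappa.\tag{3}$$
With the stated parameters, this is at most $\frac52\bar\kappa^{1/3}$. ∎

### 8.5 Proof of Theorem 6

Let $q=8mN^2$, and let the features $X_1,\dots,X_N$ be independent and uniform on $[q]$.

**Step 1: hiding a direction.**

**Lemma 8.** *There are a finite-dimensional Euclidean space $H$, a unit vector $u\in H$, and $\beta\in(0,1]$ with $\beta|\mathcal U|\ge pN/8$, for which the following holds. Each $i\in\mathcal U$ has a vector $x_i\in H$ and an orthogonal projection $\Pi_i$, both determined by $X_{\Xi(i)}$, such that:*

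*(a) $\|x_i\|^2=2$, $\langle x_i,u\rangle=1$ and $\Pi_iu=0$.*

*(b) Averaging over $X$ and a uniform $i\in\mathcal U$ gives $\mathbb E\Pi_i\succeq\beta(\mathrm{Id}-uu^\top)$.*

*(c) For any $m$ realizations of $X$, there is an orthogonal reflection $U$ with $Ux_i=x_i$ and $U\Pi_iU=\Pi_i$ for all the realized pairs, and*
$$0\le\langle u,Uu\rangle\le1-2(2mn)^{-m}.$$

*Proof.* A *letter* is a pair $(A,B)$, where $A$ is the field of a vertex in $\mathcal U$, and $B\subseteq[q]$ has $1\le|B|\le N$. The letter at vertex $i$ is
$$a_i=\big(\Xi(i),\{X_v:v\in\Xi(i)\}\big).$$
Letters $(A,B)$ and $(A',B')$ *conflict* if $A\cap A'\ne\emptyset$ and $B\cap B'=\emptyset$. No letter conflicts with itself. Two letters from the same realization of $X$ never conflict.

Let $H$ have an orthonormal basis $(e_\omega)$ indexed by the words of at most $m$ letters. Put $u=e_\emptyset$, and set $e_\omega=0$ for words of length $m+1$. A letter $a$ *tests* a nonempty word $\omega$ of length at most $m$ if it conflicts with every letter of $\omega$. Define
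$$x_a=u-e_a,\qquad \Pi_a=\text{the projection onto }\operatorname{span}\{e_\omega-e_{\omega a}:a\text{ tests }\omega\},$$
where $\omega a$ denotes concatenation. Take $(x_i,\Pi_i)=(x_{a_i},\Pi_{a_i})$. Property (a) is immediate.

For (b), note that $a$ never tests $\omega a$. The spanning vectors of $\Pi_a$ therefore have disjoint supports, and their squared norms are at most two. For $z\perp u$, the inequality $(r-s)^2\ge r^2/2-s^2$ gives
$$\|\Pi_az\|^2\ge\frac14\sum_{\omega:\,a\text{ tests }\omega}z_\omega^2-\frac12\sum_\omega z_{\omega a}^2.$$
Let $p'$ be the minimum, over $m$-tuples from $\mathcal U$, of the fraction of $\mathcal U$ that overlaps every member of the tuple. Then $p'|\mathcal U|\ge pN>0$, so $p'\ge1/N$.

A fixed nonempty word contains at most $mN$ symbols of $[q]$. The random letter $a_i$ therefore tests it with probability at least $p'(1-mN^2/q)=7p'/8$. Also, $a_i$ equals any fixed letter with probability at most $N/q\le p'/8$. Hence
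$$\mathbb E\|\Pi_iz\|^2\ge\Big(\frac7{32}-\frac1{16}\Big)p'\|z\|^2\ge\frac{p'}8\|z\|^2.$$
This proves (b) with $\beta=p'/8$.

For (c), let $\mathcal A_g$ be the set of letters in realization $g$, so $|\mathcal A_g|\le n$. Let $\Omega$ consist of the words $b_1\cdots b_r$, with $0\le r\le m$, for which there are distinct indices $g_1,\dots,g_r$ with $b_s\in\mathcal A_{g_s}$. This set is closed under taking prefixes, and $2\le|\Omega|\le(2mn)^m$. Put
$$\nu=\sum_{\omega\in\Omega}e_\omega.$$

Fix $a\in\mathcal A_g$. Both $\emptyset$ and $a$ belong to $\Omega$, so $\langle\nu,x_a\rangle=0$. Now suppose that $a$ tests $\omega$. Then no letter of $\omega$ belongs to $\mathcal A_g$.

- If $\omega\in\Omega$, the index $g$ is unused. So $\omega$ has length less than $m$, and $\omega a\in\Omega$.
- If $\omega\notin\Omega$, then $\omega a\notin\Omega$ by closure under prefixes.

In both cases $\langle\nu,e_\omega-e_{\omega a}\rangle=0$. Thus $\Pi_a\nu=0$.

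The reflection $U=\mathrm{Id}-2\nu\nu^\top/|\Omega|$ therefore fixes every realized $x_a$ and commutes with every realized $\Pi_a$. Finally, $\langle u,Uu\rangle=1-2/|\Omega|$. ∎

**Step 2: tensor powers.** Put
$$T=2\lceil m\log_2(2mn)\rceil,\qquad H_t=H^{\otimes2^t},\qquad u_t=u^{\otimes2^t}.$$
For an orthogonal projection $\Pi$ on $H$, let $\Pi^{(t)}=\mathrm{Id}-(\mathrm{Id}-\Pi)^{\otimes2^t}$. This is an orthogonal projection on $H_t$. We have $\Pi_i^{(t)}u_t=0$ and
$$\mathbb E\Pi_i^{(t)}\succeq\beta(\mathrm{Id}-u_tu_t^\top).\tag{4}$$

To see (4), split each tensor factor as $\mathbb Ru\oplus u^\perp$. The resulting summands of $H_t$ are invariant under $(\mathrm{Id}-\Pi_i)^{\otimes2^t}$. Every summand other than $\mathbb Ru_t$ has a factor $u^\perp$. On that summand, $(\mathrm{Id}-\Pi_i)^{\otimes2^t}$ is dominated by $\mathrm{Id}-\Pi_i$ acting on this factor alone. Lemma 8(b) bounds the expectation of the latter by $1-\beta$.

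**Step 3: the loss.** Let $w=(w_1,\dots,w_T)\in H_1\oplus\dots\oplus H_T$, and let $\psi(z)=z/\sqrt{1+\|z\|^2}$. For $x\in H$ with $\|x\|^2\le2$, define
$$L(w;x)=-\langle\psi(w_1),x\otimes x\rangle-\sum_{t=2}^T\langle\psi(w_t),\psi(w_{t-1})\otimes\psi(w_{t-1})\rangle.$$
Then $|L|\le T+1$. The map $\psi$ and its first two derivatives are bounded independently of dimension. The trilinear form $\langle a,b\otimes c\rangle$ has norm one, and each block $w_t$ occurs in at most two terms. So there is a universal $G\ge1$ such that the block gradients satisfy
$$\|\nabla_tL(w;x)\|\le G,\qquad \|\nabla_tL(w;x)-\nabla_tL(w';x)\|\le G\max_{|r-t|\le1}\|w_r-w_r'\|.\tag{5}$$

Fix the universal constants
$$\delta=10^{-5}G^{-2},\qquad K=16G/\delta,\qquad\Lambda=2G+2K.$$
Let $\mathcal C_t$ be the convex hull of $\{y\otimes y:y\in H_{t-1},\ \|y\|\le1\}$. Define
$$\varphi(w;x,\Pi)=\beta\Big[T+1+L(w;x)+K\sum_th(\operatorname{dist}(w_t,\mathcal C_t))\Big]+K\sum_th(\|\Pi^{(t)}w_t\|).$$
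This function is nonnegative, and $\varphi(0;x,\Pi)\le2T$. By (5) and Fact C, its gradient has norm at most $\Lambda\sqrt T$ and is $\Lambda$-Lipschitz. Hence
$$f(w;x,\Pi)=\frac{\varphi(\sqrt T\,w;x,\Pi)}{\Lambda T}$$
is admissible.

**Step 4: the population landscape.** Let $F=\beta^{-1}\mathbb E\varphi(\cdot\,;x_i,\Pi_i)$ and $\bar L=\mathbb EL(\cdot\,;x_i)$, with $i$ uniform in $\mathcal U$. Then
$$F(w)=T+1+\bar L(w)+K\sum_tV_t(w_t),\qquad V_t(z)=h(\operatorname{dist}(z,\mathcal C_t))+\beta^{-1}\mathbb Eh(\|\Pi_i^{(t)}z\|).$$

**Lemma 9.** *If $\|\nabla F(w)\|\le\delta$, then $\|w_t-u_t\|\le61G\delta<1/2$ for every $t$.*

*Proof.* The function $V_t$ is convex and nonnegative, and it vanishes on the segment $J_t=[0,1]u_t$. Write $z^\perp=z-\langle z,u_t\rangle u_t$. We have $\|\Pi_i^{(t)}z\|\le\|z^\perp\|$, and $h(r)/r^2$ is nonincreasing. So (4) gives
$$\mathbb Eh(\|\Pi_i^{(t)}z\|)\ge\beta\,h(\|z^\perp\|).$$
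Since $\langle y\otimes y,u_t\rangle=\langle y,u_{t-1}\rangle^2$, the inner product of $u_t$ with any point of $\mathcal C_t$ lies in $[0,1]$. It follows that $\operatorname{dist}(z,J_t)\le\|z^\perp\|+\operatorname{dist}(z,\mathcal C_t)$. Consequently
$$V_t(z)\ge h\big(\operatorname{dist}(z,J_t)/2\big).\tag{6}$$

Let $\bar w_t=\lambda_tu_t$ be the point of $J_t$ nearest to $w_t$, and let $d_t=\|w_t-\bar w_t\|$. Convexity and (6) give
$$d_t\|\nabla V_t(w_t)\|\ge V_t(w_t)\ge h(d_t/2),\tag{7}$$
so $\|\nabla V_t(w_t)\|\ge\min(d_t,2)/8$. On the other hand, $K\|\nabla V_t(w_t)\|\le G+\delta\le2G$. By the choice of $K$, we get $d_t\le\delta$ for all $t$.

Because $\langle x_i,u\rangle=1$,
$$\bar L(\bar w)=-\psi(\lambda_1)-\sum_{t=2}^T\psi(\lambda_t)\psi(\lambda_{t-1})^2.\tag{8}$$
On $[0,1]$ we have $\psi\ge0$ and $\psi'\ge1/3$, and $\psi(1/2)^2=1/5$. Therefore
$$\langle\nabla_t\bar L(\bar w),u_t\rangle\le-\tfrac1{15}\qquad\text{if }t=1\text{ or }\lambda_{t-1}\ge\tfrac12.$$

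Convexity gives $\langle\nabla V_t(w_t),u_t-w_t\rangle\le0$. Also $\|u_t-w_t\|\le2$. For such $t$, (5) yields
$$-2\delta\le\langle\nabla_tF(w),u_t-w_t\rangle\le\langle\nabla_t\bar L(w),u_t-w_t\rangle\le-\frac{1-\lambda_t}{15}+2G\delta.$$
Thus $1-\lambda_t\le60G\delta<1/2$. By induction this holds for every $t$. Adding $d_t\le\delta$ proves the lemma. ∎

**Step 5: indistinguishable instances.** Each orthogonal map $Q$ of $H$ defines an instance with $Z=X$. The example at $i\in\mathcal U$ consists of the features in $\Xi(i)$ and the label
$$Y_i=(Qx_i,\ Q\Pi_iQ^\top),$$
and its loss is $f(w;Y_i)$. Vertices outside $\mathcal U$ have a dummy label and zero loss.

Let $Q$ act on $H_t$ as $Q^{\otimes2^t}$. Then $\varphi(Qw;Qx,Q\Pi Q^\top)=\varphi(w;x,\Pi)$, so the population risk is
$$R_Q(w)=\frac{\beta|\mathcal U|}{N\Lambda T}\,F(\sqrt T\,Q^{-1}w).\tag{9}$$

Draw $Q$ from Haar measure. Condition on the features of the $m$ training graphs and on the algorithm's random seed, and take $U$ from Lemma 8(c). The maps $Q$ and $QU$ have the same law. They produce identical training data, and hence the same output $\widehat w$.

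For $t\ge T/2$ we have $2^t\ge(2mn)^m$, so
$$\big\langle(Qu)^{\otimes2^t},(QUu)^{\otimes2^t}\big\rangle=\langle u,Uu\rangle^{2^t}\le e^{-2}.$$
These two unit vectors are more than distance one apart. The events that $\sqrt T\widehat w_t$ lies within $1/2$ of the first, and within $1/2$ of the second, are thus disjoint and equally likely. Therefore
$$\mathbb P\Big(\big\|\sqrt T\,\widehat w_t-(Qu)^{\otimes2^t}\big\|>\tfrac12\Big)\ge\tfrac12\qquad\text{for }T/2\le t\le T.\tag{10}$$

Take $t=T$. By Lemma 9, (9) and $\beta|\mathcal U|\ge pN/8$,
$$\mathbb E\|\nabla R_Q(\widehat w)\|^2\ge\frac{p^2\delta^2}{128\Lambda^2T}\ge\frac{c\,p^2}{m\log(2mn)}.$$
This is an average over $Q$, so the same bound holds for some fixed $Q$.

**Step 6: the observed model.** Let $m=1$. We move the labels into the vertex variables by additive secret sharing. A label is a list of numbers in $[-2,2]$, so we can regard it as an element of a torus $\mathbb T=(\mathbb R/5\mathbb Z)^k$.

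For each $i\in\mathcal U$ and each $z\in[q]^{\Xi(i)}$, independently draw shares $(r_{i,z,v})_{v\in\Xi(i)}$ in $\mathbb T$. They are uniform subject to their sum being the label of $i$ when $X_{\Xi(i)}=z$. Let $Z_v$ consist of $X_v$ and all shares $r_{i,z,v}$ with $z_v=X_v$.

For fixed $Q$ and fixed shares, the variables $Z_v$ are independent. The loss at $i$ reads $z=X_{\Xi(i)}$, adds the corresponding shares to recover $Y_i$, and evaluates $f$. We define it to be zero on invalid inputs. This is one admissible loss, independent of $Q$ and of the shares, and its risk is still (9).

For every $z\ne X_{\Xi(i)}$, at least one share is missing from $Z$. The visible shares for that pair $(i,z)$ are then independent and uniform, whatever $Q$ is. So $Z$ can be simulated from $X$ and the realized labels alone. An algorithm for the observed model thus gives an algorithm in Step 5 with the same average error. The lower bound follows for some fixed $Q$ and some fixed choice of shares. ∎

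### 8.6 Proof of Theorem 7

Use the instances of Step 5 with $\mathcal U=\mathcal V$, $p=1$ and $\beta=1/8$. Put $\mathbf u=(u_1,\dots,u_T)$. For arbitrary $w$, define $\bar w_t$, $\lambda_t$ and $d_t$ as in Lemma 9. By (5) and (6),
$$F(w)-F(\mathbf u)\ge\bar L(\bar w)-\bar L(\mathbf u)+\sum_t\big(Kh(d_t/2)-Gd_t\big).$$
Since $K=16G/\delta$, each term of the sum is at least $-G\delta$, and it is at least $1$ when $d_t\ge1/4$. By (8),
$$\bar L(\bar w)-\bar L(\mathbf u)\ge\frac12\sum_t\big(\psi(1)-\psi(\lambda_t)\big)\ge\frac1{20}\#\{t:\lambda_t\le3/4\}.$$
If $\|w_t-u_t\|>1/2$, then $d_t\ge1/4$ or $\lambda_t\le3/4$. Hence
$$F(w)-F(\mathbf u)\ge\frac1{20}\#\{t:\|w_t-u_t\|>1/2\}-G\delta T.\tag{11}$$

By (10) and (11), every algorithm has
$$\mathbb EF(\sqrt T\,Q^{-1}\widehat w)-\inf F\ge T/80-G\delta T\ge T/100.$$
By (9), this proves the first claim with $c_0=1/(8000\Lambda)$.

Next suppose that $\|\nabla F(w)\|\le\delta$. Then (7) and the bounds following it give $KV_t(w_t)\le2G\delta$. Also, (11) gives $\inf F\ge F(\mathbf u)-G\delta T$. Together with (5) and Lemma 9, these yield
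$$F(w)-\inf F\le(61G^2+2G+G)\delta T\le T/1000.$$
By (9), every point with $\|\nabla R_Q\|^2\le\delta^2/(64\Lambda^2T)$ therefore has excess risk at most $c_0$.

On $k$ independent examples, the last term of (3) is absent. So SGD with step size $k^{-1/2}$ has $\mathbb E\|\nabla R_Q(\widehat w)\|^2\le\frac32k^{-1/2}$. Taking $k=\lceil CT^2\rceil$ and applying Markov's inequality proves the second claim. ∎

### 8.7 Proof of Theorem 1

The upper bounds are Theorem 5.

For the lower bound, repeatedly delete any vertex that overlaps fewer than $\kappa N/2$ of the remaining vertices, counting itself. Each deletion removes fewer than $\kappa N$ ordered overlapping pairs. There are $\kappa N^2$ such pairs at the start, so the process stops at a nonempty set $\mathcal U$. Apply Theorem 6 with $m=1$, $p=\kappa/2$ and $n\le N$. Finally, $\mathfrak M_\alpha\ge\mathfrak M_0$. ∎

### 8.8 Proof of Theorem 2

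Theorem 4 with $\tau=\frac1{16}\log(2N/\Delta)$ gives
$$\mathfrak M_\alpha(\Xi,m)\le\frac{32}{m\log(2N/\Delta)}+\frac{21}{(1-\alpha)^2}\Big(\frac\Delta N\Big)^{3/4}.$$
For $m\le\sqrt{N/\Delta}$, we have $(\Delta/N)^{3/4}\le C/(m\log(2N/\Delta))$. This proves the upper bound.

If $\kappa=1$, Theorem 6 applies with $\mathcal U=\mathcal V$, $p=1$ and $n\le N$. This proves the last assertion.

For the remaining lower bound, let $k=\lceil4N/\Delta\rceil$, so that $k\le5N/\Delta\le\sqrt N$. Distribute the vertices as evenly as possible among the cells of a $k\times k$ array. Each cell is nonempty and holds at most $2N/k^2$ vertices. Let $\Xi(i)$ consist of all vertices in the row or column of $i$.

These fields have size at most $4N/k\le\Delta$. Any two of them meet, and at most $k^2$ are distinct. Theorem 6 gives the lower bound $c/(m\log(2mk^2))$. Since
$$2mk^2\le50(N/\Delta)^{5/2}\le(2N/\Delta)^6,$$
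the theorem follows. ∎
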